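\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\SC}[1]{\mathbb S^{#1}_{\mathbb C}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\title[A short proof of the rank-sensitive vertex bound]
{A short proof of the rank-sensitive vertex bound for semidefinite lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Bhardwaj proved that in a positive semidefinite slack factorization of
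size $r$, at most $\prod_{m=r-k+1}^r\frac{3^m+1}{2}-1$ vertices of the
polytope have factors of rank at most $k$. We give a short proof of the
same bound. Each such vertex yields a pair of symmetric matrices with
product zero, and different vertices fall on different irreducible
components of one affine section of a variety of such pairs. B\'ezout's
inequality counts the components. No penalty function, perturbation,
resultant, or limit is needed. The argument also extends the bound from
vertices to faces of all dimensions.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A positive semidefinite (PSD) slack factorization of size $r$ has fewer
than $3^{rk}$ vertex factors of rank at most $k$. This is the main
result of Bhardwaj \cite{Bhardwaj2026}, who reaches it by approximating
a support function with critical values of quartics. We show that it
follows directly from B\'ezout's inequality applied to the equation
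$AB=0$.

Let $P$ be a polytope of dimension $d\ge1$, and identify its affine hull
with $\R^d$. Its facets are given by affine inequalities
$\ell_i(x)\ge0$. A \emph{PSD slack factorization of size $r$} assigns
real PSD matrices $A_i$ and $B_v$ of order $r$ to the facets and
vertices so that $\ell_i(v)=\tr(A_iB_v)$. For $1\le k\le r$, write
\[
 D(r,k)=\prod_{m=r-k+1}^{r}\frac{3^m+1}{2}.
\]

\begin{theorem}[{\cite[Theorem 1.1]{Bhardwaj2026}}]\label{thm:count}
For every polytope, every PSD slack factorization of it of size $r$,
and every $1\le k\le r$, the number $N_{\le k}$ of vertices $v$ with
$\rank B_v\le k$ satisfies
\begin{equation}\label{eq:count}
 N_{\le k}\le D(r,k)-1\le\frac{3^{rk-\binom k2}-1}{2}.
\end{equation}
\end{theorem}

\subsection{Consequences}
Bhardwaj deduces from this count that, under a fixed bound on the vertex
ranks, the smallest factorization has size $\Theta(n\log n)$ for the
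permutahedron $\Pi_n$ and $\Theta(\log N)$ for the regular $N$-gon. He
also deduces that every factorization of $\Pi_n$ has size at least
$n+\log_3n-O(1)$ \cite[Section 4]{Bhardwaj2026}. We recover
\eqref{eq:count} exactly, so these deductions apply unchanged. The
twelve-vertex theorem of that paper is independent of the count and is
not treated here.

Our proof also bounds faces. Goemans' lower bound for linear lifts rests
on the fact that a lift with $r$ inequalities allows at most $2^r$ faces
\cite{Goemans2015}. Corollary~\ref{cor:faces} shows that a PSD slack
factorization of size $r$ allows at most $D(r,r)$ faces, and gives a
version for each rank.

\subsection{Proof method and relation to prior work}
Fix a linear function $c\tp x$ with distinct values on the vertices.
For each vertex $v$, a combination $G_v$ of the factors of the facets
through $v$ satisfies
\[
 G_vB_v=0,\qquad \tr(G_vB_w)=c\tp w-c\tp v\quad\text{for all vertices }w.
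\]
We let the coefficients have either sign, so one direction $c$ serves
all vertices at once. Now take any variety that consists of pairs with
product zero and contains the pairs $(G_v,B_v)$, and intersect it with
their affine hull. The value of the objective extends to an affine
function on this section, and its differential vanishes there. No
component can therefore contain two of the pairs, and the degree of the
variety bounds their number. Splitting each $B_v$ into $k$ rank-one
blocks gives a product variety, with one factor for each factor of
$D(r,k)$.

We keep two ideas from \cite{Bhardwaj2026}: triangular Gram factors, and
counting the solutions of a cubic system up to sign. The latter is also
how eigenvectors of tensors are counted \cite{CartwrightSturmfels2013}.
The remaining steps of that proof are not needed. They are the
compression and normalization of the factors, the quartic penalty and its
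convergence, the perturbation that makes the critical set finite,
Burnside's lemma, the resultant and its squarefree part, and the passage
of a polynomial identity to the limit. The perturbation and limit serve
to reduce the problem to finite sets of critical points. We count
components instead, and their dimensions play no role. The earlier bound
$2^{r^2}$ of Fawzi--Safey El Din \cite[Theorem 4]{FawziSafey2018} applies
B\'ezout's theorem to optimality conditions that include $AB=0$. It too
starts from generic data, takes a limit, and counts linear factors of a
polynomial.

The geometry we use has standard sources. Nie--Ranestad--Sturmfels
\cite{NRS2010} study the variety $AB=0$ and identify the bidegrees of its
components with the algebraic degrees of semidefinite programming. The
degree in Lemma~\ref{lem:degree} is one plus a sum of these numbers. For
example, their Table~2 gives $8+16+12+4=(3^4-1)/2$. Such sums also occur
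as Euclidean distance degrees \cite[Section 5]{DHOST2016}.
Lemma~\ref{lem:components} adapts the principle that an objective is
constant on each irreducible component of its gradient or
Karush--Kuhn--Tucker variety; see \cite{NDS2006} and
\cite[Lemma 3.3]{NDP2005}. Our contribution is the reduction of the
vertex count to these facts.

\subsection{Organization}
Section~\ref{sec:prelim} states the standard tools, and
Section~\ref{sec:proof} contains the whole proof of
Theorem~\ref{thm:count}. The last two sections are supplements:
Section~\ref{sec:faces} counts faces, and Section~\ref{sec:open} marks a
limit of the method.

\section{Gram factors and degrees}\label{sec:prelim}
We write $\SC n$ for the complex symmetric matrices of order $n$.
Transposes never involve conjugation. An $r\times k$ matrix $Y$ is
\emph{triangular} if $Y_{ij}=0$ whenever $i<j$.

\begin{lemma}\label{lem:gram}
A real PSD matrix $B$ of order $r$ and rank at most $k\le r$ equals
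$YY\tp$ for some triangular $Y\in\R^{r\times k}$.
\end{lemma}
\begin{proof}
The matrix $B$ is the Gram matrix of vectors $b_1,\ldots,b_r\in\R^k$.
By Gram--Schmidt there is an orthonormal basis whose first $i$ vectors
span a space containing $b_i$, for each $i\le k$. Take the coordinates
of $b_1,\ldots,b_r$ in this basis as the rows of $Y$.
\end{proof}

All algebraic sets below are affine and complex. If every irreducible
component of $X\subseteq\CC^n$ has dimension $s$, then $\deg X$ is the
number of points in which $X$ meets a generic affine subspace of
codimension $s$. It is the sum of the degrees of the components, each of
which is at least one. The same sum defines $\deg X$ when the dimensions
differ. \emph{B\'ezout's inequality} \cite[Theorem 1]{Heintz1983} states
that
\[
 \deg(X\cap X')\le\deg X\cdot\deg X'
\]
for all algebraic sets $X,X'\subseteq\CC^n$; see also
\cite[Appendix A.3]{RSZ2016}. We use it for affine subspaces, for
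hypersurfaces, and for cylinders, which gives the following three facts.
\begin{enumerate}[label=\textup{(B\arabic*)},leftmargin=3em]
\item\label{b:section} The intersection of $X$ with an affine subspace
has at most $\deg X$ irreducible components.
\item\label{b:cubics} If $m$ equations of degree at most three have
finitely many solutions, they have at most $3^m$.
\item\label{b:product} One has $\deg(X\times X')\le\deg X\cdot\deg X'$.
\end{enumerate}
The components of a product are the products of components. Finally, the
smooth points of an irreducible algebraic set $Z$ form a connected
manifold that is dense in $Z$ \cite{Mumford1976}. Hence a polynomial is
constant on $Z$ if its differential vanishes on the tangent space at
every smooth point.

\section{Proof of the vertex count}\label{sec:proof}
For pairs $p=(A,B)$ and $p'=(A',B')$ in $\SC n\times\SC n$, put
\[
 \omega(p,p')=\tr(AB')-\tr(A'B).
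\]
Call a finite family of pairs $(p_v)_{v\in V}$ \emph{separated} if there
are pairwise distinct numbers $t_v$ with
\begin{equation}\label{eq:separated}
 \omega(p_v,p_w)=t_w-t_v\qquad(v,w\in V).
\end{equation}
We bound the size of a separated family by a degree, estimate that
degree in rank one, and then build a separated family from the vertices.

\subsection{One component for each pair}
\begin{lemma}\label{lem:components}
Let $X\subseteq\SC n\times\SC n$ be an algebraic set on which $AB=0$.
A separated family in $X$ has at most $\deg X$ members.
\end{lemma}
\begin{proof}
Let $L$ be the complex affine hull of the family. Fix a member $p_u$ and
consider the linear function $f(p)=\omega(p_u,p)$. Its values
$f(p_v)=t_v-t_u$ are distinct. Moreover,
\begin{equation}\label{eq:hull}
 \omega(p,p')=f(p')-f(p)\qquad(p,p'\in L),
\end{equation}
because both sides are affine in each argument and they agree on the
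family by \eqref{eq:separated}.

Let $Z$ be an irreducible component of $X\cap L$, and let
$\dot p=(\dot A,\dot B)$ be tangent to $Z$ at a smooth point $p=(A,B)$.
Differentiating $AB=0$ gives $A\dot B=-\dot AB$, and transposing it gives
$BA=0$. Thus
\[
 (\dot AB)^2=-\dot A(BA)\dot B=0,
\]
so $\dot AB$ has trace zero. Since $p+\dot p\in L$, identity
\eqref{eq:hull} yields
\[
 f(\dot p)=\omega(p,\dot p)=-2\tr(\dot AB)=0.
\]
Hence $f$ is constant on $Z$, and $Z$ contains at most one $p_v$.
By \ref{b:section}, there are at most $\deg X$ components.
\end{proof}

\subsection{The degree in rank one}
Define the algebraic set
\[
 X_m=\{(A,B)\in\SC m\times\SC m: AB=0,\ \rank B\le1\}.
\]
Its points are the pairs $(A,yy\tp)$ with $y\in\CC^m$ and $Ay=0$. The
pair determines $y$ up to sign.

\begin{lemma}\label{lem:degree}
The linear space $\{B=0\}$ is a component of $X_m$, and
$\deg X_m\le(3^m+1)/2$.
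\end{lemma}
\begin{proof}
Put $s=\dim\SC m$. For $y\ne0$, the map $A\mapsto Ay$ is onto $\CC^m$,
since a congruence reduces to the case where $y$ is the first basis
vector. The pairs $(A,y)$ with $y\ne0$ and $Ay=0$ therefore form a vector
bundle of rank $s-m$ over $\CC^m\setminus\{0\}$. It is irreducible of
dimension $s$ and maps two-to-one onto $X_m\setminus\{B=0\}$. So $X_m$
has two components, both of dimension $s$, and one is $\{B=0\}$.

A generic affine subspace of codimension $s$ in $\SC m\times\SC m$ is the
graph $A=\Phi(B)$ of an affine map $\Phi$. Its $\deg X_m$ points on $X_m$
correspond to the solutions, up to sign, of
\[
 \Phi(yy\tp)\,y=0.
\]
This system of $m$ equations of degree at most three thus has exactly
$2\deg X_m-1$ solutions, one of which is $y=0$. Now \ref{b:cubics} gives
$2\deg X_m-1\le3^m$.
\end{proof}

\subsection{From rank one to PSD factors}
Each column of a triangular factor gives a point of some $X_m$.

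\begin{proposition}\label{prop:matrices}
Let $1\le k\le r$. For $v\in V$, let $G_v\in\SC r$, and let
$Y_v\in\CC^{r\times k}$ be nonzero and triangular with $G_vY_v=0$.
If the pairs $(G_v,Y_vY_v\tp)$ form a separated family, then
$|V|\le D(r,k)-1$.
\end{proposition}
\begin{proof}
For $1\le j\le k$, put $m_j=r-j+1$. Let $y_{vj}$ consist of the last
$m_j$ entries of column $j$ of $Y_v$, and let $G_{vj}$ be the lower right
$m_j\times m_j$ block of $G_v$. The other entries of that column are
zero, so
\[
 G_{vj}y_{vj}=0,\qquad
 \tr(G_vY_wY_w\tp)=\sum_{j=1}^k\tr(G_{vj}y_{wj}y_{wj}\tp).
\]
The pairs of block-diagonal matrices
$p_v=\bigl(\bigoplus_jG_{vj},\ \bigoplus_jy_{vj}y_{vj}\tp\bigr)$
therefore form a separated family in $X_{m_1}\times\cdots\times X_{m_k}$,
where we regard the product as a set of block-diagonal pairs. By
Lemma~\ref{lem:degree} and \ref{b:product}, this product has degree at
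most $D(r,k)$. Its component $\{B=0\}$ contains no $p_v$, because
$Y_v\ne0$. Apply Lemma~\ref{lem:components} to the union of the other
components, which has degree at most $D(r,k)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $V$ be the set of vertices with $\rank B_v\le k$, and choose
$c\in\R^d$ so that the numbers $c\tp v$ are distinct. For $v\in V$, write
$B_v=Y_vY_v\tp$ as in Lemma~\ref{lem:gram}. Some facet misses $v$, so
$Y_v\ne0$. If facet $i$ contains $v$, then
$\|A_i^{1/2}Y_v\|_F^2=\ell_i(v)=0$, so $A_iY_v=0$.

The normals of the facets through $v$ span $\R^d$. Hence there are real
numbers $\lambda_{vi}$ with
\[
 c\tp(x-v)=\sum_{i:\,\ell_i(v)=0}\lambda_{vi}\ell_i(x)
 \qquad(x\in\R^d).
\]
Put $G_v=\sum_{i:\,\ell_i(v)=0}\lambda_{vi}A_i$. Then $G_vY_v=0$, and
$\tr(G_vB_w)=c\tp(w-v)$ for all $w\in V$. The pairs $(G_v,B_v)$ are thus
separated, with $t_v=2c\tp v$. Proposition~\ref{prop:matrices} gives
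$N_{\le k}\le D(r,k)-1$.

Finally, $\frac{a+1}2\cdot\frac{b+1}2\le\frac{ab+1}2$ for $a,b\ge1$, and
the exponents in $D(r,k)$ sum to $rk-\binom k2$. This gives the second
inequality in \eqref{eq:count}.
\end{proof}

\section{Application to faces}\label{sec:faces}
Given a factorization, define the \emph{rank} of a nonempty face $F$ as
the rank of $\sum_vB_v$, summed over the vertices of $F$. The bound in
Theorem~\ref{thm:count} holds for all these faces together. To see this,
we replace the linear objective by a squared distance.

\begin{corollary}\label{cor:faces}
In a PSD slack factorization of $P$ of size $r$, at most $D(r,k)-1$
nonempty faces have rank at most $k$, for each $1\le k\le r$. In
particular, $P$ has at most $D(r,r)$ faces, including $\varnothing$
and $P$.
\end{corollary}
\begin{proof}
Distinct faces have distinct affine hulls, and the squared distances to
these hulls are distinct polynomials. After a translation, their values
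$t_F$ at the origin are distinct. Let $x_F$ be the point of $\aff F$
nearest the origin, so that $t_F=x_F\tp x_F$.

Let $F$ have rank at most $k$. The function $x\mapsto x_F\tp x-t_F$
vanishes on $\aff F$, so it is a linear combination of the slacks of the
facets containing $F$. Let $G_F$ be the same combination of their
factors. Write $x_F$ as an affine combination of the vertices of $F$, and
let $B_F$ be the same combination of their factors. The range of $B_F$
lies in that of $\sum_{v\in F}B_v$, so $\rank B_F\le k$. Also $B_F\ne0$,
because $\tr(A_iB_F)=\ell_i(x_F)$ and no point lies on every facet
hyperplane. Since $A_iB_v=0$ for incident facets and vertices, we have
$G_FB_F=0$. For any two faces $F,F'$ of rank at most $k$,
\[
 \tr(G_FB_{F'})=x_F\tp x_{F'}-t_F.
\]
The pairs $(G_F,B_F)$ are therefore separated by the numbers $t_F$.

The matrices $B_F$ may be indefinite, so we need a substitute for
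Lemma~\ref{lem:gram}. Replace every pair $(G,B)$ by
$(T^{-\mathsf T}GT^{-1},TBT\tp)$ for one generic real matrix $T$. This
preserves ranks, zero products, and $\omega$. It makes the leading
principal minors of each $B_F$ nonzero up to order $\rank B_F$: each such
minor is a nonzero polynomial in $T$, as one sees by diagonalizing $B_F$.
Symmetric Gaussian elimination, with complex square roots of the pivots,
now gives $B_F=Y_FY_F\tp$, where $Y_F$ is triangular and has $\rank B_F$
columns. These columns span the range of $B_F$, so $G_FY_F=0$. Append
zero columns until there are $k$, and apply
Proposition~\ref{prop:matrices}. The last assertion is the case $k=r$.
\end{proof}

\section{Open problems}\label{sec:open}
We do not settle whether a factorization of size $r$ allows only
$2^{O(r)}$ vertices, a question raised in \cite[Section 5]{FawziSafey2018}
and again in \cite[Problem P2]{Bhardwaj2026}. Nor do we know whether the
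base three in Theorem~\ref{thm:count} can be lowered when $k=1$.

\subsection{Scope of the method}
Lowering the base would require more than the hypotheses of
Proposition~\ref{prop:matrices}.

\begin{proposition}\label{prop:sharp}
For $k=1$ and every $r$, the bound $(3^r-1)/2$ in
Proposition~\ref{prop:matrices} is attained.
\end{proposition}
\begin{proof}
For a real symmetric matrix $H$, let $g_H(y)=\sum_iy_i^4-2y\tp Hy$.
Its gradient is $4G(y)y$, where $G(y)=\diag(y_1^2,\ldots,y_r^2)-H$.
At $H=I$, the critical points are the vectors in $\{0,\pm1\}^r$, and all
are nondegenerate. Let $V$ contain one vector from each nonzero pair
$\pm v$. For $H$ near $I$, each $v\in V$ continues analytically to a
critical point $y_v\ne0$, with critical value $t_v=-y_v\tp Hy_v$.
As functions of $H$, these values have the distinct gradients $-2vv\tp$
at $I$. They are therefore distinct for generic $H$ near $I$. Since
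\[
 \tr\bigl(G(y_v)y_wy_w\tp\bigr)=\sum_i(y_v)_i^2(y_w)_i^2+t_w,
\]
the pairs $(G(y_v),y_vy_v\tp)$ are separated.
\end{proof}
We make no claim that this family arises from a polytope.

\end{document}
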